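# Expert Voting with Audits: Finding the True Winner Takes About $t/\log^2 t$ Rank Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the average Footrule distance between the experts' rankings and a ground truth is at most a known bound $t$, and that a query reveals the true rank of one candidate. As many as $t/2$ candidates may be possible winners. Must a constant fraction of them be checked? We show that the answer is no. Up to factors polynomial in $\log\log t$, the worst-case number of randomized queries needed to find the winner with probability $1/2$ is $t/\log^2 t$, while deterministic rules need $\Omega(t)$. To the same precision we determine the whole tradeoff: the best worst-case expected rank attainable with $q\ge1$ queries is $1+\min\{\sqrt{t/q},\ t/(q\log^2 t)\}$. The algorithm locates a badly underrated candidate through the imbalance that it causes in the ranks of the others.

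## 1 Introduction and related work

When votes estimate a ground truth, a voting rule is judged by the true quality of the candidate it selects. Sometimes that quality can be measured, at a price. A panel may rank many designs cheaply, while establishing where one design really stands takes an expensive test. We ask how far the panel's opinion reduces the number of tests.

Formally, there are $n$ candidates, votes $\sigma_1,\dots,\sigma_m$ and a true ranking $\sigma^*$. The Footrule distance is $\operatorname{dist}(\sigma,\sigma')=\sum_x|\sigma(x)-\sigma'(x)|$. We are given $t$ and promised that $\frac1m\sum_i\operatorname{dist}(\sigma_i,\sigma^*)\le t$. A *rank query* at $x$ returns $\sigma^*(x)$, and rules may be adaptive and randomized.

Let $Q(t,k)$ be the least number of queries with which some rule returns one of the true top $k$ with probability at least $1/2$. Let $R(t,q)$ be the least expected true rank that can be guaranteed with $q$ queries. Both are worst cases over $n$, $m$, the votes and the truth.

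The model of adversarial votes is due to Procaccia, Shah and Zick [PSZ16]. Jaffer, Mohanty and Wang [JMW17] show that $R(t,0)=\Theta(\sqrt t)$. They propose rank queries in their abstract but prove nothing about them. Sampling near the top of a consensus ranking gives $Q(t,k)=O(t/k^2)$ for $k\le\sqrt t$. For $k=1$ this is no better than checking every possible winner, and the question is whether that can be avoided.

Our main result is that it can, by almost exactly two logarithms. For large $t$,

$$\Omega\!\left(\frac{t}{\log^2 t\,\log\log t}\right)\le Q(t,1)\le O\!\left(\frac{t(\log\log t)^5}{\log^2 t}\right).$$

More generally, for $1\le k\le\sqrt t$ and $q\ge1$,

$$1+Q(t,k)\approx\frac{t}{k(k+\log^2 t)},\qquad R(t,q)\approx 1+\min\left\{\sqrt{\frac tq},\ \frac{t}{q\log^2t}\right\},$$

where $\approx$ hides factors $(\log\log t)^{O(1)}$. Thus sampling is essentially optimal until the target rank falls to about $\log^2t$, and below that it is not. It also follows that the winner can be found with $o(n)$ queries if the experts misplace the average candidate by at most $\log^{2-\varepsilon}n$ positions, whereas $\Omega(n)$ queries are needed once they may misplace it by $\log^2n\log\log n$.

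Finding the winner amounts to inverting a permutation at one point, which without a promise takes $\Theta(n)$ queries (see [Nay11]). The closest work we know with a displacement promise is by Disser and Kratsch [DK17]. They search an array by deterministic comparisons with the target, and their tight bounds are linear in the total displacement.

Our test statistic has a precedent in the work of Holroyd and Soo [HS13] and Peres and Sly [PS14], who detect a point deleted from a randomly perturbed lattice. In particular, [PS14] averages linear statistics over many scales, and also shows how noise at all scales can hide a deletion. There the perturbations are independent and the whole configuration is visible. Here they are adversarial and each observation is paid for. We also borrow cycle following [Hel80], randomly shifted dyadic partitions [Aro98], and tree networks with bundled wires [Lei85].

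## 2 Algorithms and Upper Bounds

### 2.1 Background and Motivation

Throughout, $\log$ is to base 2, $t$ exceeds a sufficiently large absolute constant, and

$$L=\lceil\log t\rceil+7,\qquad \lambda=\lceil\log L\rceil .$$

Following [PSZ16], choose a ranking whose average distance from the votes is at most $t$. By the triangle inequality it is within $2t$ of the truth. Number the candidates in this order and let $\pi(x)$ be the true rank of $x$, so that $\sum_x|\pi(x)-x|\le2t$. Here is the baseline.

**Algorithm 1.** Given $q\ge1$, let $K=\min\{n,\lceil\sqrt{tq}\rceil\}$. Query $q$ independent uniform elements of $[K]$ and return the best.

**Lemma 2.1.** *The expected rank of the output is at most $1+\frac1{q+1}+3\sqrt{t/q}$.*

*Proof.* Let $y_1<\dots<y_K$ be the true ranks of the first $K$ candidates. The numbers $y_a-a$ are nondecreasing and sum to at most $2t$, and they vanish if $K=n$. The output has rank $y_a$, where $a$ is the minimum of $q$ uniform indices. Now $\mathbf E a\le1+K/(q+1)$. The law of $a$ is nonincreasing, so $\mathbf E[y_a-a]\le2t/K$ by Chebyshev's sum inequality. □

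For $q=1$ the query is unnecessary, so $R(t,q)=O(1+\sqrt{t/(q+1)})$ for all $q\ge0$. Markov's inequality, applied to the rank minus one, gives $Q(t,k)=O(t/k^2)$ for $k\le\sqrt t$.

To do better, draw an *arc* from each *tail* $x$ to its *head* $\pi(x)$. Every interval has as many arcs entering as leaving. If a long arc starts at $x$, the other arcs must therefore have a net flow into the intervals around $x$, at each of about $L$ scales. Informally, this is a signal of size $L$, whose sampling variance at rate $r$, summed over all $x$, is about $t/r$. That leaves about $t/(rL^2)$ false alarms, which explains the two logarithms.

There are two obstacles. We will need $r$ to be at least about $1/L$, so we must first shrink the set being sampled to about $t/L$ points. Also, another long arc ending near $x$ can cancel the signal. Steps 2 and 3 below deal with the first obstacle, and step 5 with the second.

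Put

$$N=2^L,\qquad b=6\lambda,\qquad M=3\lambda,$$

so that $128t\le N<256t$ and $4^{-M}=2^{-b}\le L^{-6}$. A *block of level $j$* is an interval $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[N]$, and $I_j(x)$ is the one containing $x$. The *height* $\eta(e)$ of an arc is the least level at which its ends share a block. The *weight* of a permutation $f$ of a subset of $[N]$ is

$$W(f)=\sum_{\text{blocks }I}|I|\cdot\#\{\text{arcs of }f\text{ leaving }I\}=\sum_e\bigl(2^{\eta(e)}-1\bigr).$$

The *shadow* of $e$ is the union of the blocks of level $\eta(e)-b$ that contain its ends. If $\eta(e)-b<L/2$, the shadow is defined to be empty.

### 2.2 The algorithm and its analysis

Fix $k\le\min\{n,L^2\}$ and call a candidate *good* if its true rank is at most $k$. Put

$$G=\lfloor\log k\rfloor+1,\qquad \Delta=\lfloor L/(4GM)\rfloor,\qquad H=\Delta-b=\Theta\bigl(L/(G\lambda)\bigr).$$

**Algorithm 2.** Do the following, stopping as soon as a good candidate is queried.

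1. **Cut and shift.** If $n<N/2$, pad with correctly ranked dummy candidates. Choose $z$ uniformly from $\{N/4+1,\dots,N/2\}$ and discard the candidates after $z$. Give up if a query ever returns a rank above $z$. Translate positions and ranks by a uniform offset in $\{0,\dots,N/2-1\}$, and fill the rest of $[N]$ with fixed points. Let $S_0$ be the translate of $[k]$.

2. **Remove margins.** For every $j$, query the first and last $\lfloor2^{j-b}\rfloor$ points of each level-$j$ block. Let $U$ be the unqueried set. The set $V=\pi(U)$ is now known.

   Go through the blocks in order of increasing level. In each, match as many unmatched points of $V$ to unmatched points of $U$ as possible. This gives a bijection $\varphi:V\to U$. Put $\pi'=\varphi\circ\pi$ and $S=\varphi(S_0)$. Then $\pi'$ permutes $U$, and $x\in U$ is good exactly when $\pi'(x)\in S$.

3. **Contract.** Call a block *open* if an arc of $\pi'$ leaves it. Choose $h_0$ uniformly from $\{0,\dots,\lfloor L/4\rfloor\}$ and put $h_i=h_0+ib$, so that $h_M\le L/2$. For $1\le i\le M$ and each block of level $h_i$, query all of one independent uniform sub-block of level $h_{i-1}$. *Mark* the block if that sub-block is open.

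   Let $D$ consist of the points of $U$ that lie in a marked block or in a level-$h_0$ block meeting $S$. Let $\tau$ be the first-return permutation of $\pi'$ on $D$. To *evaluate* $\tau$ at $x$, follow $\pi'$ from $x$ until it returns to $D$. Write $\ell(x)$ for the number of queries this takes. In steps 4 and 5, arcs are those of $\tau$.

4. **Sieve.** Run one trial for each $g\in\{0,\dots,G-1\}$ and $s\in\{1,2,4,\dots,2^{G-1}\}$. For $0\le i\le M$ put

   $$u_i=L-b-(gM+i)\Delta,\qquad r_i=\min\Bigl\{1,\frac{2^i\cdot20Mb}{sH}\Bigr\},\qquad \kappa_i=\frac{20M}{r_isH}.$$

   Form $A_0$ by keeping each level-$u_0$ block independently with probability $p=\min\{1,8sG^2/k\}$. In round $i=0,\dots,M$, sample each point of $D\cap A_i$ independently with probability $r_i$, and evaluate $\tau$ there. If $i<M$, define

   $$w_e(x)=\sum_{j=u_{i+1}}^{u_{i+1}+H-1}\Bigl(\mathbf 1[\text{head}(e)\in I_j(x)]-\mathbf 1[\text{tail}(e)\in I_j(x)]\Bigr),$$

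   $$T_i(x)=\frac1{r_i}\sum_e\bigl(w_e(x)+\kappa_iw_e(x)^2\bigr).$$

   The last sum is over the arcs sampled in this round whose tails lie in $I_{u_i}(x)$. Set $A_{i+1}=\{x\in A_i:T_i(x)\ge sH/2\}$, which is a union of level-$u_{i+1}$ blocks.

5. **Chase.** Evaluate $\tau$ at every point of $D$ in a level-$(L-b)$ block meeting $S$. Then, while the shadow of some evaluated arc contains an unevaluated point of $D$, evaluate $\tau$ at that point.

For large $t$ we have $u_i\ge L/2$, $\kappa_ib\le1$ and $r_{i+1}\le2r_i$. Also $r_M=1$, because $2^M\ge L^3\ge sH$.

Call the cut *clean* if $\pi([z])=[z]$ before the translation. An unclean cut is crossed by at least two arcs, and there are at most $2t$ crossings over all cuts. So the cut is clean with probability at least $1-t/(N/4)\ge31/32$. The lemmas below assume a clean cut, and that step 2 has not already found a good candidate. Write $W=W(\pi')$, taken to be zero if it has.

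**Lemma 2.2.** $\mathbf E W=O(t\lambda)$.

*Proof.* The matching $\varphi$ sends exactly $(|V\cap I|-|U\cap I|)^+$ points of a block $I$ outside $I$. This is at most the number of $x\in U\setminus I$ with $\pi(x)\in I$. Hence the number of arcs of $\pi'$ leaving $I$ is at most the number of $x\in U$ for which exactly one of $x,\pi(x)$ lies in $I$.

Consider an arc of $\pi$ with displacement $\delta$. At level $j<L$, the offset separates its ends with probability at most $\min\{1,\delta/2^j\}$. If they are separated and the tail lies in $U$, then $\delta>2^{j-b}$. The arc's expected contribution to $W$ is therefore at most

$$2\sum_{j:\,2^j<2^b\delta}\min\{2^j,\delta\}\le2(b+2)\delta .$$

The displacements sum to at most $2t$. □

**Lemma 2.3.** *We have $W(\tau)\le W$, and $P=\sum_{x\in D}\ell(x)$ satisfies $\mathbf EP=O(t\lambda^2/L)$. There is a random set $Z$ with $\mathbf E|Z|\le2^{-b}N$ such that every union $A$ of blocks of level at least $L/2$ satisfies*

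$$\sum_{x\in D\cap A}\ell(x)\le|A|+|Z|.$$

*Proof.* Call the points queried in evaluating $\tau(x)$ the *excursion* of $x$. Different excursions are disjoint. If an arc of $\tau$ leaves a block, so does an arc of $\pi'$ on its excursion. This proves $W(\tau)\le W$.

Fix $\pi'$, and let $O_j$ be the union of the open blocks of level $j$. Since $\sum_j|O_j|\le W$, we have $\mathbf E|O_{h_i}|\le4W/L$. Given $h_0$, the marked blocks of level $h_i$ have expected total size $|O_{h_{i-1}}|$. Therefore

$$\mathbf E|D|\le4MW/L+k2^{L/4}.$$

Suppose $y\notin D$ lies on an excursion. Its cycle meets $D$, but $I_{h_0}(y)$ does not, so that block is open. Thus $P\le|D|+|O_{h_0}|$, and Lemma 2.2 gives the bound on $\mathbf EP$.

Let $Z_i$ be the set of points whose blocks at levels $h_0,\dots,h_{i-1}$ are open and whose blocks at levels $h_1,\dots,h_i$ are unmarked. Given $\pi'$ and $h_0$, we claim that $Z_i$ occupies an expected fraction at most $4^{-i}$ of each level-$h_i$ block. This is clear for $i=0$. If a fraction $\theta$ of the level-$h_{i-1}$ sub-blocks are open, the block is unmarked with probability $1-\theta$, independently of the marks inside it. By induction the expected fraction is at most $(1-\theta)\theta\,4^{-(i-1)}\le4^{-i}$.

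Take $Z=Z_M$. If $y\notin A$ lies on an excursion that starts in $A$, then $y\notin D$, so its blocks are unmarked. Its cycle leaves $I_{h_M}(y)$, so its blocks up to that level are open. Hence $y\in Z$. □

**Lemma 2.4.** *In any round $i<M$ of any trial, the following hold, with sums over all arcs of $\tau$.*

*(a) $\sum_ew_e(x)=0$ for every $x$.*

*(b) If $x$ is outside the shadow of $e$, then $|w_e(x)|\le b$, and $w_e(x)=0$ unless both ends of $e$ lie in $I_{u_i}(x)$.*

*(c) $\sum_{x\in[N]}\sum_ew_e(x)^2\le12W$.*

*Proof.* Part (a) holds because $\tau$ is a permutation. Level $j$ contributes to $w_e(x)$ only if $I_j(x)$ contains exactly one end of $e$, which forces $j<\eta=\eta(e)$.

For (b), a contributing level $j\le\eta-b$ would put $x$ in the shadow, because $j\ge L/2$. So only levels with $\eta-b<j<\eta$ contribute. If one does, then $\eta<j+b<u_i$, and both ends lie in $I_\eta(x)\subseteq I_{u_i}(x)$.

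For (c), if $|w_e(x)|\ge a\ge1$, some level $j\le\eta-a$ contributes. This is possible for at most $2\cdot2^{\eta-a}$ points $x$. Hence for $\eta\ge1$,

$$\sum_xw_e(x)^2\le2^{\eta+1}\sum_{a\ge1}(2a-1)2^{-a}=6\cdot2^\eta\le12(2^\eta-1).$$

Arcs of height zero contribute nothing. □

**Lemma 2.5.** *The expected number of queries is $O\bigl(t(G\lambda)^5/(kL^2)\bigr)$.*

*Proof.* Condition on steps 1 to 3. The union $F$ of all shadows has size at most $4\cdot2^{-b}W$.

Fix a trial, a round $i<M$ and a point $x\notin F$, and put $\mathcal E=\sum_ew_e(x)^2$. If $x\in A_i$, then by Lemma 2.4(b) every arc with $w_e(x)\ne0$ enters $T_i(x)$ independently with probability $r_i$. The linear part of $T_i(x)$ then has mean zero and variance at most $\mathcal E/r_i$. The quadratic part is nonnegative with mean $\kappa_i\mathcal E$. For $x$ to survive, one of the two parts must reach $sH/4$. By the inequalities of Chebyshev and Markov,

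$$\Pr[x\in A_{i+1}\mid x\in A_i]\le\frac{16\mathcal E}{r_is^2H^2}+\frac{4\kappa_i\mathcal E}{sH}\le\frac{96M\mathcal E}{r_is^2H^2}.$$

Since $\Pr[x\in A_i]\le p$, Lemma 2.4(c) gives

$$\mathbf E|A_{i+1}|\le|F|+O\Bigl(\frac{pMW}{r_is^2H^2}\Bigr).$$

By Lemma 2.3, round $i+1$ has expected cost at most

$$r_{i+1}\bigl(\mathbf E|A_{i+1}|+|Z|\bigr)\le|F|+|Z|+O\Bigl(\frac{G^2\lambda W}{ksH^2}\Bigr).$$

Round 0 has expected cost $pr_0P=O(G^2\lambda^2P/(kH))$. Summing over rounds and trials, step 4 costs

$$O\Bigl(\frac{G^4\lambda^2P}{kH}+\frac{G^3\lambda^2W}{kH^2}+G^2\lambda(|F|+|Z|)\Bigr).$$

By Lemmas 2.2 and 2.3, each of the first two terms has expectation $O(t(G\lambda)^5/(kL^2))$.

Steps 2 and 3 cost $O(L2^{-b}N)$. Step 5 costs at most $k2^{-b}N+|F|+|Z|$, again by Lemma 2.3. These costs and the third term above have total expectation $O(t/L^4)$, which is $O(t/(kL^2))$. □

It remains to show that the cancellation of signals cannot defeat the algorithm. The idea is to set aside all arcs from which the chase would succeed. Sampling any one of them is enough, and the remaining arcs carry an uncancelled signal.

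**Lemma 2.6.** *For every outcome of steps 1 to 3, steps 4 and 5 query a good candidate with probability at least $0.88$.*

*Proof.* Let $Y$ be the smallest set of arcs of $\tau$ that contains

- every arc whose head is in $S$, and
- every arc whose shadow contains the tail of an arc of $Y$.

If an arc of $Y$ is ever evaluated, the chase goes on to evaluate an arc with head in $S$. The last query of that evaluation is good. We may therefore assume that no tail of $Y$ lies in a level-$(L-b)$ block meeting $S$.

*Locating the signal.* For a block $I$, let $\rho(I)$ be the number of tails of $Y$ in $I$ minus the number of heads of $Y$ in $I$. Every point of $S\subseteq D$ is a head of $Y$. So the level-$(L-b)$ blocks meeting $S$ have total $\rho$ at most $-k$, and the other blocks of that level have total at least $k$.

Distribute $k$ tokens among the blocks of this level, at most $\rho(I)^+$ in each block $I$. Since $\rho$ is additive, the tokens can be passed down to child blocks while keeping this restriction. A single point has $\rho\le1$. We obtain a set $X$ of $k$ tails of $Y$ such that

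$$|X\cap I|\le\rho(I)^+\quad\text{for all blocks }I\text{ of level at most }L-b.$$

For $x\in X$, the integer $\lfloor\log|X\cap I_j(x)|\rfloor$ is monotone in $j$ and takes at most $G$ values. It therefore agrees at two consecutive levels among the $G+1$ levels $L-b-gM\Delta$, $0\le g\le G$. So for some trial $(g,s)$,

$$s\le|X\cap I_j(x)|<2s\qquad(u_M\le j\le u_0).$$

One trial serves at least $k/G^2$ points of $X$ in this way. These points occupy at least $k/(2sG^2)$ blocks of level $u_0$. With probability at least $1-e^{-4}$, one of these blocks is kept in $A_0$. Condition on such an $A_0$, and fix one of the points, $x\in A_0$.

*Following the signal.* Toss the sampling coins in advance, for all points of $D$ and all rounds. For $i<M$, let $T_i'$ be defined like $T_i(x)$, but summing over the arcs outside $Y$ whose coins succeed.

As $x$ is a tail of $Y$, no arc outside $Y$ has $x$ in its shadow. So Lemma 2.4(b) applies to all these arcs. By Lemma 2.4(a),

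$$\sum_{e\notin Y}w_e(x)=-\sum_{e\in Y}w_e(x)=\sum_{j=u_{i+1}}^{u_{i+1}+H-1}\rho(I_j(x))\ge sH.$$

Put $\mathcal E'=\sum_{e\notin Y}w_e(x)^2$. Then $T_i'$ has mean at least $sH+\kappa_i\mathcal E'$. Since $\kappa_ib\le1$, its variance is at most $4\mathcal E'/r_i$. Chebyshev's inequality and $(\alpha+\beta)^2\ge4\alpha\beta$ give

$$\Pr[T_i'<sH/2]\le\frac{4\mathcal E'/r_i}{(sH/2+\kappa_i\mathcal E')^2}\le\frac{2}{r_isH\kappa_i}=\frac1{10M}.$$

With probability at least $0.9$, then, $T_i'\ge sH/2$ for all $i<M$. On this event, in each round that begins with $x\in A_i$, either an arc of $Y$ is evaluated or $T_i(x)=T_i'$ and $x$ survives. If $x$ survives to $A_M$, its own arc is evaluated, because $r_M=1$. That arc belongs to $Y$. Finally, $1-e^{-4}-0.1>0.88$. □

**Theorem 2.7.** *For $1\le k\le L^2$,*

$$Q(t,k)=O\!\left(\frac{t\,(\lambda\log2k)^5}{kL^2}\right).$$

*Proof.* Stop Algorithm 2 after ten times the bound of Lemma 2.5. It fails with probability at most $1/32+0.12+0.1<1/2$. □

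**Corollary 2.8.** *For all $q\ge0$,*

$$R(t,q)=O\!\left(1+\min\left\{\sqrt{\frac t{q+1}},\ \frac{t\lambda^{11}}{(q+1)L^2}\right\}\right).$$

*Proof.* By Lemma 2.1 we may assume that the second term of the minimum is the smaller one. Both terms are then at most $L^2/\lambda^{11}$. Let $k$ be a large constant times the second term, rounded up, so that $k\le L^2$.

Half of the budget pays for $2\lambda$ independent runs of the rule of Theorem 2.7. Spend the other half on Algorithm 1, and return the best candidate seen. All the runs fail with probability at most $L^{-2}$. In that case the independent output of Algorithm 1 has expected rank $O(L^2)$. The total expected rank is $k+O(1)$. □

## 3 Lower bounds and Tightness

First, randomness is necessary for any saving, by the usual adversary for sorted linked lists. Take a single vote on $\lfloor t/2\rfloor+1$ candidates, and put a pointer at position 1. Answer a query at $x$ with $x$, unless the pointer is at $x$. In that case move the pointer to the next unqueried position and answer with that position.

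While two positions remain unqueried, the path traced by the pointer can be closed into a cycle either at once or through a later unqueried position. Both completions have distance at most $t$, and their winners differ. So a deterministic rule needs $\lfloor t/2\rfloor$ queries.

Against randomized rules we hide the winner among many candidates that are misranked at every scale. Fix an even integer $c$ and a complete binary tree of depth $d$, with its leaves at level 0.

- Each leaf holds $c$ candidates, one on each of its $c$ *up-wires*.
- Each internal node has $2c$ inputs, namely the up-wires of its two children.
- Each internal node has $2c$ outputs, namely $c$ up-wires and $c$ *slots*. Its inputs are joined to its outputs by an independent uniform bijection.
- The up-wires of the root are called the *top slots*.

Each candidate follows a route upward and ends in a slot of its own. Call it a *finalist* if this is a top slot, which has probability $2^{-d}$. The next lemma says that when $c$ is about $d\log d$ or more, adaptivity improves this rate by only a constant factor.

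**Lemma 3.1.** *Suppose that a query reveals a candidate's whole route. If an adaptive algorithm makes $\mu$ queries in expectation, the expected number of finalists it queries is at most*

$$e^{1+\beta}\mu\,2^{-d},\qquad\text{where }\beta=\frac{8d(1+\ln2c)}{c}.$$

*Proof.* By linearity we may assume that the algorithm is deterministic and never repeats a query. Let $x^*$ be the candidate ending in a uniformly random top slot, chosen in secret. Put $B=c2^d$, $u=\mu/B$ and $p=\Pr[x^*\text{ is queried}]$. We must show that $p\le e^{1+\beta}u$.

At an internal node $v$, let $\nu_v$ and $a_v$ count the inputs and up-wires not yet used by revealed routes. For a candidate $x$, evaluate

$$\Lambda(x)=\prod_{v\text{ internal, above }x}\frac{2a_v}{\nu_v}$$

just before $x$ is queried, or at the end if it never is. The product is taken to be zero if some $a_v=0$. At that moment the conditional probability of $x^*=x$ is $\Lambda(x)/B$. In particular, $\mathbf E\Lambda(x)=1$.

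Let $\psi(y)=y\ln y-y+1$, which is convex and nonnegative. Keeping only the queried candidates and applying Jensen's inequality gives

$$\mathbf E\ln\Lambda(x^*)=\frac1B\sum_x\mathbf E\,\psi(\Lambda(x))\ge u\,\psi(p/u)\ge p\bigl(\ln(p/u)-1\bigr).$$

It therefore suffices to prove that $\mathbf E\ln\Lambda(x^*)\le\beta p$. We bound the contribution $K_v$ of each node $v$ to this expectation.

Reveal each route one node at a time. Let $\omega_v$ be the conditional probability that $x^*$ uses a given unused up-wire of $v$. By symmetry this is the same for all such wires. Set $\omega_v=0$ if there are none.

Whether $x^*$ uses a given up-wire of $v$ depends only on the secret slot and the bijections strictly above $v$. Hence a step at $v$ leaves $\omega_v$ unchanged or drops it to zero. At other steps $\omega_v$ evolves as a martingale. It is thus a nonnegative supermartingale.

Let $f_j$ be the expectation of $\omega_v$ at the $j$th arrival of a route at $v$, counted as zero if there is no such arrival. Optional stopping gives $f_1\ge\dots\ge f_{2c}$.

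At the $j$th arrival write $\nu=2c-j+1$ and $a=a_v$. This arrival affects the factor of $v$ in $\Lambda(x^*)$ only if $x^*$ uses an up-wire of $v$ that is still unused afterwards. The arriving route goes up with probability $a/\nu$. So for $a\ge1$ and $\nu\ge2$, the conditional expected change in the logarithm of the factor is

$$\omega_v\left[\frac{a(a-1)}{\nu}\ln\frac{(a-1)\nu}{a(\nu-1)}+\frac{a(\nu-a)}{\nu}\ln\frac{\nu}{\nu-1}\right]\le\omega_v\frac{\nu-a}{\nu(\nu-1)}\le\frac{\omega_v}{\nu}.$$

Here we used $\ln y\le y-1$ and $0\ln0=0$. If $a=0$ or $\nu=1$, the contribution is zero. By Chebyshev's sum inequality,

$$K_v\le\sum_{j=1}^{2c}\frac{f_j}{2c-j+1}\le\frac{1+\ln2c}{2c}\sum_{j=1}^{2c}f_j.$$

On the other hand, the arriving candidate is $x^*$ with conditional probability $\omega_va/\nu$, and $a/\nu\ge1/4$ for $j\le c/2$. So the probability $p_v$ that $x^*$ lies below $v$ and is queried satisfies

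$$p_v\ge\frac14\sum_{j\le c/2}f_j\ge\frac1{16}\sum_{j=1}^{2c}f_j.$$

Thus $K_v\le8(1+\ln2c)p_v/c$. The $p_v$ sum to $p$ on each of the $d$ levels, which gives $\sum_vK_v\le\beta p$. □

**Theorem 3.2.** *Let $k\ge1$ and $n\ge t/(k+L^2\lambda)$, and suppose that there is a single voter. For every randomized rule making $q$ queries, there is a ground truth within distance $t$ of the vote on which the rule returns a top-$k$ candidate with probability*

$$O\!\left(\frac{(q+1)\,k\,(k+L^2\lambda)}{t}\right).$$

*Proof.* Put $c=2L\lambda$, $\gamma=\lceil k/c\rceil$ and $n_0=t/(c(L+3)+2k)\le n$. If $\gamma c>n_0$, then for large $t$ we must have $k\ge c$. In that case $t=O(k(k+L^2\lambda))$ and the claim is trivial.

Otherwise let $d$ be the largest integer with $n_1=\gamma c2^d\le n_0$. Then $n_1>n_0/2$ and $d\le L$. Lay out $\gamma$ independent trees side by side on the first $n_1$ positions of the vote. All later candidates are ranked correctly.

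We turn slots into true ranks in two stages. First, give the slots of each internal node the $c$ positions of the leftmost leaf below its right child. Give the top slots of each tree the positions of that tree's leftmost leaf. This is a bijection from slots to $[n_1]$. There are $n_1/2^j$ ordinary slots at level $j$, and a candidate ending in one is displaced by at most $c2^j$. Including the top slots, the total displacement is at most $cn_1(d+1)$.

Second, move the $\gamma c$ top slots to the front, preserving the order otherwise. This adds at most $2\gamma cn_1\le2(k+c)n_1$. The resulting ranking is always within $n_1(c(L+3)+2k)\le t$ of the vote. Its top $k$ candidates are finalists, and a candidate's route determines its rank.

Count the output as one more query, and let $\Phi$ be the number of finalists queried. Our choice of $c$ makes $\beta=O(1)$. Apply Lemma 3.1 to each tree, treating the other trees as part of the algorithm's randomness. Summing gives

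$$\mathbf E\Phi=O\bigl((q+1)2^{-d}\bigr)=O\bigl((q+1)\gamma c/n_1\bigr).$$

If $k\ge c$, then $\gamma c\le2k$, and the success probability is at most $\mathbf E\Phi=O((q+1)k/n_1)$.

If $k<c$, there is only one tree. Each of the first $c/2$ finalists queried takes a uniform unused top slot, so it is in the top $k$ with conditional probability at most $2k/c$. The success probability is at most

$$\Pr[\Phi>c/2]+\frac{2k}{c}\mathbf E\Phi\le\frac{4k}c\mathbf E\Phi=O\bigl((q+1)k/n_1\bigr).$$

Since $n_1=\Omega(t/(k+L^2\lambda))$, averaging over the trees yields the required ground truth. □

**Corollary 3.3.** *For $k\ge1$ and $q\ge0$,*

$$1+Q(t,k)=\Omega\!\left(\frac{t}{k(k+L^2\lambda)}\right),\qquad R(t,q)=\Omega\!\left(1+\min\left\{\sqrt{\frac t{q+1}},\ \frac t{(q+1)L^2\lambda}\right\}\right).$$

*In particular, $R(t,q)=\Theta(\sqrt{t/(q+1)})$ whenever $q+1\le t/(L^4\lambda^2)$.*

*Proof.* The first bound is immediate from Theorem 3.2. For the second, take $k$ to be a small constant times the minimum, rounded down. If $k\ge1$, the output has rank above $k$ with probability at least $1/2$. Otherwise use the fact that every rank is at least 1. The last statement follows with Lemma 2.1. □

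**Corollary 3.4.** *Let $t=wn$ with $w\ge1$ and $n\to\infty$. If $w\le\log^{2-\varepsilon}n$ for a fixed $\varepsilon>0$, the winner can be found with probability $1/2$ using $o(n)$ queries. If $w\ge\log^2n\log\log n$, this requires $\Omega(n)$ queries in the worst case.*

*Proof.* Take $k=1$. The first statement is Theorem 2.7. For the second, apply Theorem 3.2 with $n\log^2n\log\log n$ in place of $t$. □

## 4 Conclusion and further directions

A rank query tells us about more than the candidate queried. Because ranks form a permutation, the answers carry evidence about where the unqueried winner lies. In the worst case this evidence is worth a factor of $\log^{2+o(1)}t$, and it helps substantially only for target ranks below about $\log^2t$. The same asymptotic bounds hold for the Kendall tau distance, which lies between half the Footrule distance and the Footrule distance [DG77].

On the upper bounds side, the savings are asymptotic, and Algorithm 2 is not practical as written. A simpler sieve might remove some of its factors of $\log\log t$. It would also be interesting to combine it with the median bounds of [JMW17], so that disagreement about poor candidates reduces the number of queries.

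On the lower bounds side, we have not determined the exact order of $Q(t,1)$, and a factor $(\log\log t)^6$ remains between the two bounds. The single factor of $\log\log t$ in Theorem 3.2 comes from the harmonic sum in Lemma 3.1, that is, from the last few routes revealed at each node. We do not know whether an algorithm can exploit those routes.
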